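# A Computational Barrier for Finding Long Weak Motifs under the Partite Hypergraph Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

In the VM model of motif finding, each of $n$ random DNA sequences of length $m$ contains a copy of a random motif of length $L\le m/2$, and each letter of a copy is correct with probability $\frac14+\epsilon$. Exhaustive search recovers the motif once $L$ and $n$ exceed a constant times $\epsilon^{-2}\log m$. The polynomial-time voting algorithms of Liu, Ma and Wang ask for a length of order $\epsilon^{-4}\log m$. We show that, for motifs of polynomial length, this loss is unavoidable unless $n$ is very large. Assume the partite hypergraph planted clique conjecture and fix $\delta>0$. If $L\ge m^\delta$, $L=o(\epsilon^{-4}/\log^6 m)$ and $n\le m^{1-\delta}/\max(1,\epsilon^2L)^2$, then no polynomial-time algorithm can estimate the motif, or even distinguish the input from random sequences. We also give a weighted voting algorithm that passes the barrier when $n$ is sufficiently larger than $m$. For example, let $\epsilon=m^{-0.01}$ and $L=m^{0.035}$. Then $m^{0.021}$ sequences determine the motif. In polynomial time, $m^{0.96}$ sequences are too few under the conjecture, and $m^{1.02}$ are enough.

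## 1. INTRODUCTION

A motif is a pattern that occurs, with mutations, at an unknown position in each of many sequences. Finding the best consensus pattern is NP-hard [1] and is also hard in the parameterized sense [2]. These results use specially constructed sequences. They do not explain why motifs should be difficult to find in the random instances on which algorithms are tested [3, 4].

We study the VM model of Pevzner and Sze [3], with mutation probability $\frac34-\epsilon$. Liu, Ma and Wang [5] analyzed two algorithms for it. Selecting One Voting starts from a substring of the input, collects the closest substring in every sequence, and takes a vote in each column. Its analysis requires $L$ of order $\epsilon^{-4}\log m$. Selecting $k$ Voting starts from $k$ substrings. It reaches lengths of order $\epsilon^{-2}\log m$ as $k$ grows, but it tries about $m^k$ starting patterns.

Their paper proposes a filter to avoid this enumeration, and it argues that additional sequences make motifs easier to find. This leads to two questions. Can any fast algorithm keep the power of Selecting $k$ Voting? How many sequences does a fast algorithm need in order to find motifs shorter than $\epsilon^{-4}$?

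Fu, Fu and Xue [6] gave fast algorithms for small mutation rates. Keich and Pevzner [7] and Zia and Moses [8] studied when chance patterns compete with the planted one. Lower bounds are known for particular methods, including the sampling approximation scheme [9] and a Gibbs sampler [10]. We know of no earlier hardness result for the VM distribution that applies to all polynomial-time algorithms.

Our main result, Theorem 3.1, is such a bound. It assumes the partite hypergraph planted clique conjecture of Brennan and Bresler [11]. For any fixed $\delta>0$, it rules out polynomial-time detection and recovery when

$$m^\delta\le L\le \frac m2,\qquad \epsilon^4L\log^6m\to0,\qquad n\le \frac{m^{1-\delta}}{\max(1,\epsilon^2L)^2}. \tag{1}$$

Thus, for these lengths, no polynomial-time filter can keep the guarantee of Selecting $k$ Voting. Moreover, the length $\epsilon^{-4}$ is optimal up to logarithmic factors for every $n$ between $C\epsilon^{-2}\log m$ and $m^{1-\delta}/L$.

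Some restriction on $n$ is necessary. If $C\epsilon^{-3}\log^9m\le L\le\min(\epsilon^{-4},m/2)$, a weighted voting algorithm finds the motif in polynomial time from $O(m\log^6m/(\epsilon^4L)^3)$ sequences (Theorem 4.2). Corollary 4.1 puts the upper and lower bounds together.

The closest earlier work concerns Gaussian models. With disjoint candidate positions, our problem resembles sparse PCA, whose connection with planted clique is due to Berthet and Rigollet [12]. Romanov, Bendory and Ordentlich [13] observed the analogue of the $\epsilon^{-4}$ limit for pairwise comparison in multi-reference alignment.

Our reduction borrows the conversion of bits to Gaussians from [14, 15]. From [11] it borrows hypergraph unfolding, rotation by hyperplanes over a finite field, and the correction of a covariance by added noise. The new step superposes all candidate copies at random, overlapping positions. It extends Gaussian cloning [15] to copies with independent unknown shifts, and it allows $n$ to exceed the number $m/L$ of disjoint windows in a sequence. Weighted voting is a form of the method of moments, which has been used for signals at unknown positions [16] and for motifs [17].

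## 2. PROBABILITY MODELS

We identify $\Sigma=\{A,C,G,T\}$ with the field $\mathbb F_4$. The parameters $n$, $L$ and $\epsilon\in(0,\frac34]$ depend on $m$, and $m\to\infty$. We always assume $L\le m/2$, so that $M=m-L+1\ge m/2$. Logarithms are natural. "With high probability" means with probability $1-o(1)$.

**Definition 2.1.** In the *VM model*, the consensus $c\in\Sigma^L$ and the sites $h_1,\dots,h_n\in\{1,\dots,M\}$ are independent and uniform. Given these, all letters of $s_1,\dots,s_n\in\Sigma^m$ are independent. For $1\le j\le L$, the letter $s_i[h_i+j-1]$ equals $c[j]$ with probability $\frac14+\epsilon$ and equals each other letter with probability $\frac14-\frac\epsilon3$. The remaining letters are uniform. In the *uniform model*, all letters are independent and uniform.

A *window* is a substring of length $L$. The window of $s_i$ starting at $h_i+a$ has *offset* $a$. The window of offset $0$ is the planted copy $c_i$.

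Put $\eta=4\epsilon/3$ and $\varphi(u,v)=4\cdot\mathbf 1[u=v]-1$. For $t,w\in\Sigma^L$, define

$$\langle t,w\rangle=\sum_j\varphi(t[j],w[j]),\qquad A_a(t)=\sum_j\varphi(t[j],c[j+a]),$$

where terms with an index outside $\{1,\dots,L\}$ are omitted. Maximizing $\langle t,w\rangle$ is the same as minimizing Hamming distance.

Fix $c$, the sites and a string $t$. For a window $w$ of offset $a$, Hoeffding's inequality [18] gives

$$\Pr\big(|\langle t,w\rangle-\eta A_a(t)|\ge z\big)\le2e^{-z^2/(8L)}. \tag{2}$$

For a uniform window, the same bound holds with mean $0$.

**Definition 2.2.** The *partite hypergraph planted clique problem* has $K$ given parts of $Q$ vertices each. In the *null case*, every set of $r$ vertices is a hyperedge independently with probability $\frac12$. In the *planted case*, one vertex is also chosen uniformly from each part, and all $r$-subsets of the chosen vertices are made hyperedges.

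An *efficient* algorithm is a randomized polynomial-time algorithm with polynomial advice depending only on the size parameters. We use advice only to avoid computability assumptions on parameter sequences. The *advantage* of a test is the absolute difference between its acceptance probabilities in the two cases. We use the hypergraph case of [11, Conjecture 2.3] in the following form.

**Conjecture 2.1.** *Fix $r\ge3$. Along any sequence of sizes with $Q\to\infty$ and $K=o(Q)$, every efficient test for the problem in Definition 2.2 has advantage $o(1)$.*

With $N=KQ$ vertices, $K=o(Q)$ is the usual condition $K=o(\sqrt N)$.

## 3. REDUCTION

In this section we turn a hypergraph into DNA sequences (Fig. 1). Let $r=r_1+r_2$ with $r_1,r_2\ge1$, let $K=rK_0$, and let $Q\ge4$ be a power of $4$. Write $R=Q^{r_1}$ and $W=Q^{r_2}$. The reduction uses one more integer $T$, and it requires

$$4L\le K_0^{r_2}W,\qquad n\le \min(m,\,TK_0^{r_1}),\qquad RL\le \frac{Tm}{2}, \tag{3}$$

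$$\log m\le T\le m,\qquad 400\,\epsilon\sqrt{TW}\log m\le1. \tag{4}$$

```
                        Algorithm 1
Input    A hypergraph, and parameters satisfying (3) and (4).
Output   n DNA sequences of length m.

1. Unfold the hypergraph into a 0/1 matrix whose rows form classes.
2. Convert each row into a real L x 4 array.
3. For each class, superpose its arrays at random positions
   in T independent ways, obtaining T arrays of size m x 4.
4. Keep n arrays. At each position of each array, output the
   letter with the largest entry.
```
Fig. 1. The reduction.

We describe the steps with real numbers. Polynomially many bits of precision change the distribution of the output letters by $o(1)$ in total variation.

### 3.1. From Hyperedges to Gaussian Arrays

Divide the parts into $r$ groups of $K_0$ parts. A *row* is a choice of one vertex from each of the first $r_1$ groups. A *column* is such a choice from the other $r_2$ groups. The matrix entry records whether their union is a hyperedge. Distinct entries correspond to distinct $r$-sets.

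Rows that use the same parts form a *class*, and likewise for columns. There are $K_0^{r_1}$ row classes of size $R$ and $K_0^{r_2}$ column classes of size $W$. By (3), we can keep $\lceil n/T\rceil\le m$ row classes and $\lceil 3L/(W-1)\rceil\le L$ column classes.

In the planted case, condition on the clique. Each class has exactly one *planted* member, made of clique vertices. An entry is $1$ if both its row and its column are planted. All other entries are independent fair bits.

**Lemma 3.1.** *Let $\lambda=1/(4\sqrt{\log m})$. There is an efficient random map that sends a fair bit to $N(0,1)$ and sends the bit $1$ to within total variation distance $2m^{-3}$ of $N(\lambda,1)$.*

**Proof.** Let $f_0$ and $f_\lambda$ be the two Gaussian densities, and let $I=\{z:|z-\lambda/2|\le(\log2)/\lambda\}$. By symmetry, both densities give $I$ the same mass. On $I$ we have $f_\lambda\le2f_0$.

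Let $p_1$ equal $f_\lambda$ on $I$ and $f_0$ elsewhere, and let $p_0=2f_0-p_1$. Both are densities bounded by $2f_0$, so both can be sampled by rejection. Send the bit $b$ to a sample from $p_b$. A fair bit gives $f_0$. The distance between $p_1$ and $f_\lambda$ is at most the mass outside $I$. This is at most $2m^{-3}$, since $I$ contains all $z$ with $|z|\le2.5\sqrt{\log m}$. □

Let $X_c$ be the $L\times4$ array with entries $X_c[j,u]=\mathbf 1[c[j]=u]-\frac14$. Put $\mu_0=2\lambda/\sqrt W$.

**Lemma 3.2.** *We can efficiently compute an $L\times4$ array $G_x$ for each row $x$ such that the following hold. In the null case, all entries are independent $N(0,1)$ variables. In the planted case, given the clique, their joint law is within distance $2/m$ of the law obtained from the null case by drawing one uniform $c$ and adding $\mu_0X_c$ to the array of every planted row.*

**Proof.** Apply Lemma 3.1 independently to every entry. At most $m^2$ entries are planted. At a cost of $2/m$, we may therefore treat all entries as independent Gaussians of variance $1$, with mean $\lambda$ at planted entries and $0$ elsewhere.

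Identify a column class with a vector space of size $W$ over $\mathbb F_4$. Choose a nonzero vector $z_j$ on each of its $(W-1)/3$ lines through the origin, and define

$$v_{j,u}(y)=\frac2{\sqrt W}\Big(\mathbf 1[z_j\cdot y=u]-\frac14\Big).$$

For uniform $y$, the letters $z_j\cdot y$ are uniform and pairwise independent. Hence

$$\sum_yv_{j,u}(y)\,v_{j',u'}(y)=\mathbf 1[j=j']\Big(\mathbf 1[u=u']-\frac14\Big).$$

Let $(g_y)$ be the entries of one row in this column class. Form the numbers $\sum_yv_{j,u}(y)g_y+\xi_j/2$, using fresh standard Gaussians $\xi_j$. Their covariance matrix is the identity. Their means vanish unless the row is planted. In that case the means are $\mu_0(\mathbf 1[z_j\cdot y^*=u]-\frac14)$, where $y^*$ is the planted column.

Concatenate these arrays over the column classes and keep $L$ positions. Every planted row now has mean $\mu_0X_{c'}$ for one common string $c'$. Finally, draw a uniform $\sigma\in\Sigma^L$. In every array, relabel the letter $u$ at position $j$ as $u+\sigma[j]$. The common string becomes $c=c'+\sigma$, which is uniform. □

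### 3.2. Superposition

Each row class contains one array that carries the motif, but we do not know which one. We therefore place all of them into a sequence. The overlaps create correlated noise, and so does reusing the class for $T$ sequences. We show that these correlations can be removed at a cost of only $O(\sqrt{T\log m})$ in signal strength.

Let $U_h$ be the $m\times L$ matrix that writes a vector at positions $h,\dots,h+L-1$. Let $\bar U=M^{-1}\sum_{h=1}^MU_h$. For one row class, choose independent uniform sites $h_{l,x}$, one for each $l\le T$ and each row $x$ of the class. Let $\Gamma$ be the $Tm\times RL$ matrix with blocks

$$\Gamma_{l,x}=U_{h_{l,x}}-\bar U.$$

We use the matrix Bernstein inequality [19, Theorem 1.6].

**Lemma 3.3.** *Let $Z_i$ be independent, mean-zero random $d_1\times d_2$ matrices with $\|Z_i\|\le b$. Suppose that $\|\sum_i\mathbb EZ_iZ_i^\top\|\le v$ and $\|\sum_i\mathbb EZ_i^\top Z_i\|\le v$. Then, for $z\ge0$,*

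$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge z\Big)\le(d_1+d_2)\exp\Big(-\frac{z^2/2}{v+bz/3}\Big).$$

**Lemma 3.4.** *With probability at least $1-2m^{-4}$, we have $\|\Gamma\|\le10\sqrt{T\log m}$.*

**Proof.** Write $\Gamma$ as the sum of its blocks, each padded with zeros. The summands are independent, have mean zero, and have norm at most $2$.

We have $U_h^\top U_h=I$. The matrix $\mathbb E\,U_hU_h^\top$ is diagonal with entries at most $L/M$. Centering can only decrease these second moments in the semidefinite order. So the two norms in Lemma 3.3 are at most $RL/M\le T$ and $T$.

Take $z=10\sqrt{T\log m}$, which is at most $10T$ by (4). Since $Tm+RL\le2m^2$, the failure probability is at most $2m^2\exp(-\frac{50}{8}\log m)\le2m^{-4}$. □

Next we choose the signal strength. Raise one of four independent standard Gaussians by $\mu$. It is then the largest with probability $\mathbb E\,\Phi(Z+\mu)^3$, where $Z$ is standard Gaussian and $\Phi$ is its distribution function.

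This probability is $\frac14$ at $\mu=0$. Its derivative is $3\mathbb E[\Phi(Z+\mu)^2f_0(Z+\mu)]$. For $0\le\mu\le1$, the event $0\le Z+\mu\le1$ alone contributes at least $3\cdot0.34\cdot\frac14\cdot0.24>\frac1{20}$. By (4), $\epsilon<\frac1{20}$. We can thus fix $\mu\le20\epsilon$ for which the probability is exactly $\frac14+\epsilon$.

Put $\tau=\mu/\mu_0$. By (4),

$$\tau\le40\epsilon\sqrt{W\log m}\le\frac1{10\sqrt{T\log m}}.$$

To perform Step 3, stack the arrays of a class into an $RL\times4$ matrix $G$. Draw a fresh $Tm\times4$ standard Gaussian matrix $\Xi$. If $\tau\|\Gamma\|\le1$, set

$$Y=\tau\Gamma G+(I-\tau^2\Gamma\Gamma^\top)^{1/2}\,\Xi. \tag{5}$$

Otherwise set $Y=\Xi$. Cut $Y$ into $T$ arrays of size $m\times4$. Different classes use independent $\Gamma$ and $\Xi$.

**Lemma 3.5.** *Assume (3) and (4). In the null case, the output of Algorithm 1 follows the uniform model. In the planted case, its total variation distance from the VM model is at most*

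$$\frac3m+15\,\epsilon\sqrt{\frac{nL}m}.$$

**Proof.** Given $\Gamma$, the two noise terms in (5) have covariances that sum to the identity. This proves the null case.

In the planted case, condition on the clique and use the law in Lemma 3.2. By Lemma 3.4, every class uses (5), except with probability $2m^{-3}$.

Let $x^*$ be the planted row of a class. Call $h_{l,x^*}$ the site of its $l$th output array. Over all outputs, these sites are independent, uniform, and independent of $c$. Given $c$ and all the $h_{l,x}$, the arrays produced by (5) have independent Gaussian entries of variance $1$. An array with site $h$ has mean

$$\mu U_hX_c-\mu\bar UX_c.$$

We show that the second term can be dropped. The rows of $X_c$ are independent, have mean zero, and have squared norm $\frac34$. Each column of $\bar U$ has $M$ nonzero entries, all equal to $1/M$. In the Frobenius norm, therefore,

$$\mathbb E\|\bar UX_c\|_F^2=\frac34\|\bar U\|_F^2=\frac{3L}{4M}.$$

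Shifting a standard Gaussian vector by $\Delta$ changes its law by at most $\|\Delta\|/2$ in total variation. Dropping the second term from all $n$ arrays thus costs at most $\frac12\mu\sqrt{nL/M}\le15\epsilon\sqrt{nL/m}$, on average over $c$.

Now apply Step 4 to arrays with means $\mu U_hX_c$. Given $c$ and the sites, the letters are independent. Outside the planted copy they are uniform. At its $j$th position, $c[j]$ wins with probability $\frac14+\epsilon$, and the other letters are equally likely. This is the VM model. □

### 3.3. Hardness of the Planted Motif Problem

It remains to choose the size of the hypergraph.

**Theorem 3.1.** *Assume Conjecture 2.1. Fix $\delta,\kappa>0$, and suppose that $n,L,\epsilon$ satisfy (1).*

*(a) Every efficient test between the VM model and the uniform model has advantage $o(1)$.*

*(b) Suppose that an efficient algorithm receives a VM instance and outputs a list of strings. With high probability, no string in the list agrees with $c$ in $(\frac14+\kappa)L$ or more positions.*

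**Proof.** Resampling each letter uniformly with a suitable probability lowers $\epsilon$ and preserves the uniform model. It therefore suffices to treat a larger $\epsilon$. If $\epsilon^2L<\log^2m$, raise $\epsilon$ until equality holds. Then (1) remains true with $\delta/2$ in place of $\delta$. So we may assume $\epsilon^2L\ge\log^2m$.

(a) Put $\theta=\epsilon^4L\log^6m$ and $\omega=\min(\theta^{-1/4},\log m)$, so that $\omega\to\infty$. Let $r_2=\lceil2/\delta\rceil$. Let $Q$ be the least power of $4$ with $W=Q^{r_2}\ge\omega\sqrt L$. Then

$$W=\Theta(\omega\sqrt L),\qquad m^{\delta/(2r_2)}\le Q\le m^{\delta/4+o(1)}.$$

Set

$$K_0=\Big\lceil\frac{(4L)^{1/r_2}}Q\Big\rceil,\qquad T=\Big\lfloor\frac1{(400\,\epsilon\log m)^2\,W}\Big\rfloor.$$

The first condition in (3) holds. Also $K_0/Q=\Theta(\omega^{-2/r_2})$, so $K_0=o(Q)$ and $K_0=\Omega(Q/\log m)$.

We have $T=\Theta(\log m/(\omega\sqrt\theta))$ and $\omega\sqrt\theta\to0$. Hence $T\ge\log m$ for large $m$. Since $T\le\epsilon^{-2}\le m$, condition (4) holds. By (1),

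$$\frac{T^2m}L=\Theta\Big(\frac m{\epsilon^4L^2\omega^2\log^4m}\Big)\ge n\,m^{\delta-o(1)}.$$

In particular, $Tm/L\ge(T^2m/L)^{1/2}\ge2Q$ for large $m$.

Let $r_1$ be the largest integer with $Q^{r_1}\le Tm/(2L)$. Then $1\le r_1=O(1)$, and

$$TK_0^{r_1}\ge m^{-o(1)}\,\frac{T^2m}{LQ}\ge n\,m^{3\delta/4-o(1)}\ge n.$$

Thus all of (3) holds. The error in Lemma 3.5 is $o(1)$, because $n\epsilon^2L/m\le m^{-\delta}$.

Suppose that a test has advantage bounded away from zero for infinitely many $m$. Pass to a subsequence on which $r_1$ is constant and $Q$ increases. Compose the test with Algorithm 1. Since $m$ is polynomial in $Q$, the resulting test is efficient. Here $r\ge3$ is fixed and $K=rK_0=o(Q)$, contrary to Conjecture 2.1.

(b) We build a test on $n+1$ sequences. Run the algorithm on the first $n$. Accept if some listed string $t$ and some window $w$ of the last sequence satisfy $\langle t,w\rangle\ge2\kappa\eta L$.

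In the uniform model, the acceptance probability is at most $m^{O(1)}e^{-\kappa^2\eta^2L/2}=o(1)$. In the VM model, a string with the stated agreement has $A_0(t)\ge4\kappa L$. The list is independent of the last sequence given $c$. By (2), the test accepts with probability $1-o(1)$ whenever such a string is listed. Part (a), applied with $n+1$ and $\delta/2$, proves (b). □

For testing, the range of $n$ is optimal up to a factor $\epsilon^2L\,m^{o(1)}$ when $\epsilon^2L\ge1$. Indeed, the composition of $c$ shifts the total count of a letter by order $n\epsilon\sqrt L$, while the count fluctuates by order $\sqrt{nm}$. Counting letters therefore detects the motif when $n\epsilon^2L/m\to\infty$.

## 4. ALGORITHMS

We now give the upper bounds with which Theorem 3.1 should be compared. Let $B=\lceil C_0\epsilon^{-2}\log m\rceil$, where $C_0$ is a sufficiently large absolute constant. Throughout this section, $B\le L\le m/2$.

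Call $c$ *regular* if, for every interval $J$ and every $a\ne0$,

$$\Big|\sum_{j\in J}\varphi(c[j],c[j+a])\Big|\le6\sqrt{L\log m}.$$

**Lemma 4.1.** *Fix a group of $B$ sequences. With high probability, the following hold.*

*(a) The consensus $c$ is regular.*

*(b) For all $-L<j<2L$ and $u\in\Sigma$, at least $(\frac14+\frac\epsilon2)B$ sequences of the group have the letter $u$ at position $h_i+j-1$ if and only if $1\le j\le L$ and $u=c[j]$.*

**Proof.** For fixed $a\neq0$, the pairs $\{j,j+a\}$ form a forest. The differences $c[j+a]-c[j]$ are therefore independent and uniform. By Hoeffding's inequality, (a) fails with probability at most $4L^3m^{-9/2}$.

For (b), condition on $c$ and the sites. A count has mean $(\frac14+\epsilon)B$ in the stated case and mean at most $B/4$ otherwise. So (b) fails with probability at most $12Le^{-\epsilon^2B/2}$. □

### 4.1. Selecting a Candidate

Both algorithms below produce a list that contains $c$. Algorithm 2 (Fig. 2) recovers $c$ from such a list. It takes some care, because the list may also contain shifts of $c$.

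```
                        Algorithm 2
Input    A list of strings and two groups of B sequences.
Output   A consensus.

1. Choose a listed string t maximizing the sum, over the first
   group, of the largest score <t,w> of a window in each sequence.
2. For each shift t' of t by fewer than L positions, padded with A:
3.    In each sequence of the second group, take a window w
      maximizing <t',w>.
4.    If all these scores are at least 2.7 eta L, and every column
      has a letter occurring at least (1/4 + epsilon/2)B times,
      output the consensus of these windows.
```
Fig. 2. Selecting a candidate.

**Lemma 4.2.** *Suppose that the list is computed without using the two groups and contains $c$ with high probability. Then Algorithm 2 outputs $c$ with high probability.*

**Proof.** Condition on the sites and on a regular $c$. Fix a string $t$ and one window $w_i$, of offset $a_i$, in each sequence of the first group. By Hoeffding's inequality,

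$$\Big|\sum_i\langle t,w_i\rangle-\eta\sum_iA_{a_i}(t)\Big|\le\frac{\eta BL}{20},$$

except with probability $2e^{-\eta^2BL/3200}$. For large $C_0$, this holds with high probability for all $4^Lm^B$ choices at once.

The string $c$ then scores at least $2.95\eta BL$ in Step 1. So the chosen $t$ has $A_a(t)\ge2.9L$ for some $a$. The corresponding shift $t^*$ agrees with $c$ in at least $29L/30$ positions, and hence $A_0(t^*)\ge2.8L$.

No string $t'$ has $A_a(t')\ge2.6L$ at two different offsets $a$ and $a'$. Otherwise each offset gives at least $5L/6$ matches. Then $c[j+a]=c[j+a']$ for at least $2L/3$ indices, so $A_{a'-a}(c)\ge5L/3$. This contradicts regularity.

By (2), with high probability all scores considered in Step 3 are within $\eta L/10$ of their means. If all the selected windows score at least $2.7\eta L$, they must therefore have one common offset. By Lemma 4.1(b), the column test passes exactly when this offset is $0$, and the consensus is then $c$.

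For $t'=t^*$, every planted copy scores at least $2.7\eta L$, and the common offset is $0$. So an output is produced. □

The first part of the proof also applies to the list $\Sigma^L$ and a group of any size $n\ge B$. Thus a string of minimum total distance to the input has a shift that is close to $c$. By Theorem 3.1(b), the planted closest substring problem of [5] is also hard, assuming Conjecture 2.1, condition (1) and $n,L\ge B$.

### 4.2. Selecting $k$ Voting

The next theorem is a version of the guarantee in [5]. The analysis there assumes that $c$ minimizes the total distance, and it treats windows overlapping a planted copy as background. We give a proof for a variant that needs neither assumption.

Reserve $B$ sequences as *voters* and $2B$ sequences for Algorithm 2. For each choice of windows $t_1,\dots,t_k$ from $k$ other sequences $s_1,\dots,s_k$, select in each voter a window $w$ maximizing $\sum_{g\le k}\langle t_g,w\rangle$. Add the consensus of these windows to the list. Then run Algorithm 2.

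**Theorem 4.1.** *There is a constant $C$ with the following property. If $n,L\ge C\epsilon^{-2}\log m$ and $L\le m/2$, then this algorithm with*

$$k=\Big\lceil\frac{32\log m}{\epsilon^4L}\Big\rceil$$

*finds $c$ with high probability in time $m^{k+O(1)}$.*

**Proof.** For large $C$ we have $n\ge k+3B$ and $k\eta^2\le2$. Condition on the sites and consider the choice $t_g=c_g$. For a voter's window $w$ of offset $a$, put $Z_j=\sum_{g\le k}\varphi(c_g[j],w[j])$.

If $a=0$, the $Z_j$ are independent with mean $3k\eta^2$. If $a>0$, expose the columns in decreasing order of $j$. The letter $c[j]$ is uniform given $w[j]$ and the columns already exposed. By symmetry among letters, the $Z_j$ are independent with mean $0$. For $a<0$, use increasing order.

Given $c[j]$ and $w[j]$, the variable $Z_j$ is a sum of $k$ independent terms in $[-1,3]$, and its mean lies in $[-k\eta,3k\eta]$. Two applications of Hoeffding's lemma give

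$$\mathbb Ee^{z(Z_j-\mathbb EZ_j)}\le e^{2z^2(k+k^2\eta^2)}\le e^{6kz^2}.$$

So $\sum_jZ_j$ deviates from its mean by $\frac32k\eta^2L$ or more with probability at most $2e^{-3k\eta^4L/32}\le2m^{-3}$.

The voters have at most $m^2$ windows in total. With high probability, every voter therefore selects its planted copy. Lemmas 4.1(b) and 4.2 complete the proof. □

### 4.3. Weighted Voting

When $\epsilon^4L$ is small, two planted copies look hardly more alike than two random windows. We can instead compare them through a large set $H$ of *helper* sequences.

Fix $d\ge3$. Let $J_1,\dots,J_d$ be consecutive disjoint intervals in $\{1,\dots,L\}$, each of length $L'=\lfloor L/d\rfloor$. Write $\langle t,w\rangle_J$ for the score restricted to $J$, and define

$$\Psi(t_1,\dots,t_d)=\sum_{s\in H}\ \sum_{w\text{ a window of }s}\ \prod_{g=1}^d\langle t_g,w\rangle_{J_g}.$$

Algorithm 3 (Fig. 3) votes with this score.

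```
                        Algorithm 3
Input    Sequences s_1, ..., s_n, and L, epsilon, d.
Output   A consensus.

1. Set aside s_1, ..., s_{d-1}, B voters, and 2B sequences for
   Algorithm 2. Let H consist of the remaining sequences.
2. For each choice of windows t_g of s_g, g = 1, ..., d-1:
3.    In each voter, select a window t_d maximizing Psi(t_1,...,t_d).
4.    Add the consensus of the selected windows to the list.
5. Run Algorithm 2 on the list.
```
Fig. 3. Weighted voting.

Write $\rho=\eta^2L$ and $\Psi_0=|H|(3\eta^2L')^d$. In the rest of this section, implied constants depend only on $d$.

**Lemma 4.3.** *Suppose that $\epsilon^4L\le\log m$ and $\rho\ge\log^3m$. Condition on the sites and on a regular $c$. Let $t_g=c_g$ for $g<d$, and let $t_d$ be a voter's window of offset $a$. Then*

$$\frac{\mathbb E\big(\Psi-\Psi_0\mathbf 1[a=0]\big)^2}{\Psi_0^2}=O\Big(\frac m{|H|(\eta^4L)^d}+\frac L{\rho^d}+\frac{L^2\eta^d}{\rho^d}+\frac1\rho\Big). \tag{6}$$

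**Proof.** The hypotheses give $\eta\log m=O(1)$, $\rho^2=O(L\log m)$ and $\eta^6L=O(1)$.

Let $\chi(u)\in\{\pm1\}^3$ list the three nontrivial additive characters of $\mathbb F_4$ at $u$. Then $\varphi(u,v)=\chi(u)\cdot\chi(v)$. Put $x_j=\chi(c[j])$ for $1\le j\le L$, and $x_j=0$ otherwise.

Under our conditioning, all letters are independent. In a window of offset $b$, the vector of the $j$th letter has mean $\eta x_{j+b}$ and covariance $I+O(\eta)$. Write $\tilde t_g[j]$ and $\tilde w[j]$ for the centered vectors. Put $a_g=0$ for $g<d$, and $a_d=a$.

For a helper window $w$ of offset $b$, the factor $\langle t_g,w\rangle_{J_g}$ is the sum of four parts:

$$F^{00}=\eta^2\sum_{j\in J_g}x_{j+a_g}\cdot x_{j+b},\qquad F^{10}=\eta\sum_{j\in J_g}\tilde t_g[j]\cdot x_{j+b},$$

$$F^{01}=\eta\sum_{j\in J_g}x_{j+a_g}\cdot\tilde w[j],\qquad F^{11}=\sum_{j\in J_g}\tilde t_g[j]\cdot\tilde w[j].$$

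The second moment of $F^{11}$ is $O(L)$. Those of $F^{10}$ and $F^{01}$ are $O(\rho)$. If $b\ne a_g$, regularity gives $(F^{00})^2=O(\eta^4L\log m)=O(\eta\rho)$. If $b=a_g$, then $(F^{00})^2=O(\rho^2)$.

Expand $\Psi$ into $4^d$ *types* by choosing one part for each $g$. For a fixed type and window, the $d$ factors are independent. Call a helper window *special* if its offset is $0$ or $a$. Each helper has at most two special windows. We bound each type separately.

*Case 1: some chosen part contains $\tilde w$.* Different helpers then make uncorrelated contributions. A special window has second moment $O((L\log m)^d)=O(mL^d)$.

Suppose first that the part chosen for some $g$ is $F^{11}$. Each monomial is a product of centered variables from distinct letters, and this set of letters determines the window. Indeed, the order of the helper letters identifies the one belonging to $J_g$, and the letter of $t_g$ gives its position within the window. Distinct windows are therefore uncorrelated. The nonspecial windows of one helper contribute second moment $O(mL^d)$.

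Suppose instead that no part is $F^{11}$. Each nonspecial window has second moment $O(\rho^d)$ and is uncorrelated with all windows disjoint from it. For one helper, the total is $O(mL\rho^d)$. This is $O(mL^d)$, since $\eta^{2d}L=O(1)$.

In both situations, the type has second moment $O(|H|mL^d)$.

*Case 2: every chosen part is $F^{00}$ or $F^{10}$.* Only offsets $|b|<L$ contribute. For distinct nonspecial offsets $b$ and $b'$, regularity gives

$$\big|\mathbb EF^{10}_bF^{10}_{b'}\big|=\eta^2\,O\big(\sqrt{L\log m}+\eta L\big)=O(\eta\rho),\qquad\big|F^{00}_bF^{00}_{b'}\big|=O(\eta\rho).$$

The sum over the nonspecial windows of one helper therefore has second moment $O(L\rho^d+L^2(\eta\rho)^d)$.

Now consider a special window. If $a=b=0$ and every part is $F^{00}$, the product is exactly $(3\eta^2L')^d$. These terms sum to $\Psi_0\mathbf 1[a=0]$. In all other cases, some factor has second moment $O(\rho)$ and the others have second moment $O(\rho^2)$. The product then has second moment $O(\rho^{2d-1})$.

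Sum over the helpers with the triangle inequality in $L^2$. After removing $\Psi_0\mathbf 1[a=0]$, the type has second moment

$$O\big(|H|^2(L\rho^d+L^2\eta^d\rho^d+\rho^{2d-1})\big).$$

Combining the types and dividing by $\Psi_0^2=\Theta(|H|^2\rho^{2d})$ gives (6). □

We also use the following standard consequence of the general hypercontractivity theorem [20, Chapter 10].

**Lemma 4.4.** *Consider independent variables on finite sets, with every value having probability at least $\frac18$. If $f$ is a sum of functions that each depend on at most $D$ variables, then $\|f\|_q\le(8q)^{D/2}\|f\|_2$ for all $q\ge2$.*

**Theorem 4.2.** *For every fixed $d\ge3$ there is a constant $C$ with the following property. If $L\le m/2$,*

$$\epsilon^2L\ge CL^{1/d}\log^{2d}m\qquad\text{and}\qquad n\ge\frac{C\log m}{\epsilon^2}+\frac{Cm\log^{2d}m}{(\epsilon^4L)^d},$$

*then $c$ can be found with high probability in time $n\,m^{d+O(1)}$.*

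**Proof.** If $\epsilon^4L>\log m$, use Theorem 4.1, where now $k\le32$. Otherwise run Algorithm 3. For large $C$ we have $|H|\ge n/2$. Since

$$\frac{L^2\eta^d}{\rho^d}=L^{(3-d)/2}\Big(\frac L{\rho^d}\Big)^{1/2},$$

the right side of (6) is $O(1/(C\log^{2d}m))$.

Here $\eta\to0$, so under the conditioning of Lemma 4.3 every value of every letter has probability at least $\frac18$. Apply Lemma 4.4 to $f=\Psi-\Psi_0\mathbf 1[a=0]$, with $D=2d$ and $q=3\log m$. For large $C$ it gives $\|f\|_q\le\Psi_0/(2e)$. By Markov's inequality,

$$\Pr(|f|\ge\Psi_0/2)\le e^{-q}=m^{-3}.$$

Take a union bound over the at most $m^2$ windows of the voters. With high probability, when $t_g=c_g$ for all $g<d$, every voter selects its planted copy. Lemmas 4.1(b) and 4.2 complete the proof. □

### 4.4. The Number of Sequences

Substituting powers of $m$ into Theorems 3.1, 4.1 and 4.2 gives the following comparison.

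**Corollary 4.1.** *Let $\epsilon=m^{-\alpha}$, $n=\lceil m^\beta\rceil$ and $L=\lceil m^\gamma\rceil$, where $0<2\alpha<\gamma<1$ and $\beta>2\alpha$ are fixed. With unlimited time, $c$ can be found with high probability. In addition:*

*(a) If $\gamma>4\alpha$, it can be found with high probability in polynomial time.*

*(b) If $\gamma<4\alpha$ and $\beta<1-2(\gamma-2\alpha)$, then under Conjecture 2.1 every efficient algorithm finds it with probability $o(1)$.*

*(c) If $\gamma<4\alpha$ and $\beta>1+d(4\alpha-\gamma)$ for an integer $d\ge3$ with $d(\gamma-2\alpha)>\gamma$, it can be found with high probability in polynomial time.*

Under the conjecture, the threshold is therefore exactly $\gamma=4\alpha$ for all $2\alpha<\beta\le1-4\alpha$. If the ratio $\gamma/\alpha\in(2,4)$ is fixed and $\alpha$ tends to $0$, the bounds on $\beta$ in (b) and (c) both tend to $1$. The exponent $2\alpha$ that suffices with unlimited time tends to $0$.

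## 5. CONCLUSION

We reduced partite hypergraph planted clique to the VM model. Under Conjecture 2.1, and for motifs of polynomial length, the exponent $4$ in the guarantee of voting cannot be improved while $n\le m^{1-\delta}/L$. More generally, hardness persists throughout the range (1). Weighted voting shows that sufficiently many sequences do overcome the barrier.

Several questions remain open. Our bounds on the number of sequences differ by a polynomial factor in $L$. The reduction does not cover constant $\epsilon$, motifs of logarithmic length, or the model with a fixed number of mutations. It also uses the partite assumption, both to put exactly one copy in each sequence and to give all positions the same mutation rate. We do not know whether the ordinary planted clique conjecture suffices.
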